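# Reading quantum states with diffusive measurements: a dimension-free limit on information extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the accuracy with which the initial state of a quantum system can be read from an infinitely long homodyne or heterodyne record. The setting is any diffusive Stochastic Master Equation with bounded operators and no feedback, in any dimension and at any efficiency. Suppose that two equally likely states are distinguished with error $p$ when a window of the record, of integrated measurement strength $N$, is discarded. We prove that keeping the window leaves an error of at least $\frac14e^{-C_\varepsilon N}(2p)^{1+\varepsilon}$, for every $\varepsilon>0$, with $C_\varepsilon$ depending only on $\varepsilon$. The Lindblad equation and $N$ therefore give a floor on the readout error. The proof rests on a reverse hypercontractive inequality for complex, vector-valued amplitudes.

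For time-independent diffusive models in finite dimension, we deduce two conjectures of Lema et al.: perfect recovery requires distinguishable invariant sectors, and a finite relaxation time $\xi$ rules it out. Every such qubit model with measurement rate $\Gamma$ has error at least $c_\varepsilon(1+\Gamma\xi)^{-1-\varepsilon}$, and the power $1$ is optimal. Both conjectures fail for general discrete-time measurements. There we prove a corrected criterion, for finitely many invertible Kraus matrices with every outcome recorded.

## 1. Introduction

A readout device is usually characterized by its averaged dynamics: relaxation rates, dephasing rates and cross-talk. Its accuracy, however, is a property of individual trajectories, and a classifier may use every correlation in an arbitrarily long record. If the averaged dynamics forgets the initial state, must the best classifier make errors?

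Lema, Bou-Comas, Acharya, Oganesyan and Sengupta [1] observed in two qubit models that the mutual information between the initial state and the record levels off below one bit. They made two conjectures.

- **Conjecture A** ([1], Section 4.1). Error-free recovery requires two invariant sectors of the Kraus operators whose records have different laws.
- **Conjecture B** ([1], Section 4.2). If the averaged dynamics has a finite relaxation time, recovery is never error-free.

The difficulty is measurement back-action, which writes the early detector noise into the system. The early record can then act as a key and the late record as a ciphertext. Each may be independent of the initial state while the two together determine it. Section 5 shows that this happens for a single qubit measured in discrete time.

Our main result is that a diffusive record cannot be such a key. Without feedback, the advantage gained from any finite window of it is bounded in terms of the measurement strength spent in that window. The bound does not involve the dimension, the Hamiltonian or the number of channels, and it holds at unit efficiency. In particular, a readout with small enough error remains accurate when the window is thrown away, so it is approximately Quantum Non-Demolition (QND).

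### 1.1 Prior Work

Gambetta et al. [2] studied optimal filters for a decaying qubit under an otherwise QND measurement. Bugu [3] recently found the exact infinite-record error of that model. D'Anjou and Coish [4] showed that relaxation through a cascade of levels reduces the error. These works treat specific hidden classical jump processes observed in independent noise.

Asymptotic identification of invariant sectors is known for QND measurements [5] and for general finite-dimensional instruments [6]. Conjecture A asks for the converse, namely that nothing else can be identified with certainty. For ergodic classical hidden Markov models with nondegenerate observation noise, van Handel [7] proved that record laws have the same null sets. Our passage from finite windows to infinite records follows that idea. The quantum problem differs within the window: conditioned on later data, the early record has a density that is a squared amplitude, and interference can make it small.

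Borell's reverse hypercontractivity [8] applies to nonnegative functions, so it does not control interference. Dimension-free estimates for polynomials and analytic functions were obtained by reduction to line segments in [9, 10]. We borrow that strategy, and take the segments from McCann's displacement interpolation [11].

### 1.2 Organization of the paper

Section 2 defines the models. Section 3 proves the dimension-free bound and shows that its form cannot be improved. Section 4 settles the two conjectures for diffusive measurements, and Section 5 treats discrete time. The longer derivations are in the appendices.

## 2. Definitions and models

### 2.1 Quantum trajectories

Let $\mathcal H$ be a separable Hilbert space. The Hamiltonian $H$ and the finitely many operators $L_j$ are bounded and may depend piecewise continuously on time. They do not depend on the record. With efficiencies $\eta_j\in[0,1]$, the Stochastic Master Equation (SME) and its output are

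$$d\rho_t=\mathcal L\rho_t\,dt+\sum_j\sqrt{\eta_j}\Big(L_j\rho_t+\rho_tL_j^\dagger-\mathrm{Tr}[(L_j+L_j^\dagger)\rho_t]\rho_t\Big)dW_j,$$

$$dy_j=\sqrt{\eta_j}\,\mathrm{Tr}[(L_j+L_j^\dagger)\rho_t]\,dt+dW_j .$$

Here $\mathcal L\rho=G\rho+\rho G^\dagger+\sum_jL_j\rho L_j^\dagger$ and $G=-iH-\frac12\sum_jL_j^\dagger L_j$. We write $\mathcal E_t$ for the Lindblad evolution from $0$ to $t$, and $P_\rho$ for the law of the infinite record started from $\rho$.

In [1], Model I has $H=0$ and $L_j=\sigma_j/\sqrt\tau$ for $j=x,y,z$. Model II has $H=\omega\sigma_x/2$ and $L=\sigma_z/\sqrt\tau$.

We use the standard linear form of the SME [12]. Let $\psi_0\in\mathcal H\otimes\mathcal H$ purify $\rho$. Under a reference measure in which all $y_j,b_j$ are independent Wiener processes, solve

$$d\psi_t=G\psi_t\,dt+\sum_jL_j\psi_t\big(\sqrt{\eta_j}\,dy_j+\sqrt{1-\eta_j}\,db_j\big).\tag{1}$$

Weighting the reference measure by $|\psi_t|^2$ and averaging over $b$ gives the physical law of the record up to time $t$. The later increments are the outcome of a fixed POVM applied to $\psi_t$.

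### 2.2 Windows of the record

A *window* consists of a set $J$ of channels and a finite time interval $[0,t]$. Its record and its *strength* are

$$Y=(y_j(s))_{j\in J,\,s\le t},\qquad N=\int_0^t\Big\|\sum_{j\in J}\eta_jL_j^\dagger L_j\Big\|\,ds .$$

Let $\gamma$ be the Wiener measure for $Y$. Then $\psi_t$ is a unit vector of $L^2(\gamma;\mathcal K)$, where $\mathcal K$ is the space of square-integrable $\mathcal H\otimes\mathcal H$-valued functions of the other noises.

By *outside data* we mean the outcome $Z$ of any fixed POVM $M$ on $\mathcal K$ with a standard Borel outcome space:

$$\Pr[Y\in A,\ Z\in B]=\int_A\langle\psi_t(y),M(B)\psi_t(y)\rangle\,\gamma(dy).$$

The main example is the rest of the infinite record, meaning the other channels up to time $t$ and all increments after $t$.

### 2.3 Error probability and mutual information

Let a fair bit $S$ select the initial state $\rho_+$ or $\rho_-$. For data $X$ with conditional laws $P_\pm$, the error of the Bayes optimal classifier is

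$$p_{\rm err}(X)=\tfrac12\int\min(dP_+,dP_-).$$

We write $p_\infty$ and $I_\infty$ for the error and the mutual information of the whole record. Recovery is *perfect* if $p_\infty=0$.

Information is measured in nats. The binary entropy of $q$ is at least $2\ln2\,\min(q,1-q)$, so

$$I_\infty\le(1-2p_\infty)\ln2 .$$

Every error floor below is therefore also a ceiling on the information plateau.

### 2.4 A word on notation

The norm of $\mathcal K$ is $|\cdot|$, and that of $L^2(\gamma;\mathcal K)$ is $\|\cdot\|$. We identify $\gamma$ with the law of a sequence of independent standard Gaussians. Every $f$ then has an expansion $\sum_\beta c_\beta h_\beta$ in orthonormal Hermite polynomials, with $c_\beta\in\mathcal K$.

The operator $\hat n$ multiplies $h_\beta$ by its degree $|\beta|$. Physically, it counts the photons in the window. For $f\ne0$ and $\lambda>0$, set

$$m_\lambda(f)=\frac{\|(1+\lambda)^{\hat n/2}f\|^2}{\|f\|^2},\qquad \bar n(f)=\frac{\|\hat n^{1/2}f\|^2}{\|f\|^2}\le\frac{\ln m_\lambda(f)}{\ln(1+\lambda)} .$$

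Relative entropy is denoted by $D$. Gross's logarithmic Sobolev inequality [13], applied to $|f|$, reads

$$D\big(|f|^2\gamma\,\|\,\gamma\big)\le2\bar n(f)\qquad\text{when }\|f\|=1.\tag{2}$$

## 3. Information Content of the Measurement Record – Dimension-Free Bounds

### 3.1 What a window can contribute

**Theorem 1.** *Take any SME of Section 2.1, any window of strength $N$, and any outside data $Z$.*

*(a) For all states $\rho_\pm$ and every $\varepsilon>0$,*

$$p_{\rm err}(Y,Z)\ \ge\ \tfrac14\,e^{-C_\varepsilon N}\,\big(2p_{\rm err}(Z)\big)^{1+\varepsilon},\qquad C_\varepsilon=8\varepsilon^2\,256^{1/\varepsilon}.$$

*(b) For every initial state, the law of $(Y,Z)$ has the same null sets as $\gamma\otimes\mathrm{Law}(Z)$.*

*(c) For any finite ensemble of initial states with label $S$, we have $I(S;Y,Z)\le I(S;Z)+2N$.*

Now put every channel in the window and let $Z$ be the record after time $t$. This $Z$ is a measurement of $\mathcal E_t\rho_\pm$, so the Helstrom bound gives

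$$2p_{\rm err}(Z)\ge\delta(t):=1-\tfrac12\|\mathcal E_t\rho_+-\mathcal E_t\rho_-\|_1 .$$

Part (a) becomes the **Lindblad floor**: for every $t$, with $N(t)$ the strength of this window,

$$p_\infty\ \ge\ \tfrac14\,e^{-C_\varepsilon N(t)}\,\delta(t)^{1+\varepsilon}.\tag{3}$$

Thus, if the two averaged states fail to be orthogonal at even one time, no record of any length separates them perfectly.

Likewise, part (c) gives $I_\infty\le2N(t)+\chi(t)$, where $\chi(t)$ is the Holevo information of the averaged ensemble. Part (c) is a conditional form of the familiar homodyne limit of two nats per photon (compare [14]).

### 3.2 An overlap inequality for amplitudes

The central estimate says that two amplitudes containing few photons must overlap, however many modes they occupy.

**Theorem 2.** *Let $\theta,\lambda>0$ and $\lambda_\theta=16\,\theta\,16^{1/\theta}$. For all unit vectors $f,g\in L^2(\gamma;\mathcal K)$ with finite $m_\lambda$,*

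$$\Big(\int|f|\,|g|\,d\gamma\Big)^2\ \ge\ \big(m_\lambda(f)\,m_\lambda(g)\big)^{-\kappa},\qquad \kappa=\theta+\frac{(\lambda_\theta/\lambda-1)_+}{\ln(1+\lambda)} .$$

*In particular, $\kappa=\theta$ when $\lambda=\lambda_\theta$.*

A function with finite $m_\lambda$ is the image of an $L^2$ function under the Ornstein–Uhlenbeck operator $(1+\lambda)^{-\hat n/2}$. Theorem 2 is therefore a reverse hypercontractive estimate with no positivity assumption.

The proof is in Appendix A. We transport $|f|^2\gamma$ to $|g|^2\gamma$ along straight segments. One-variable complex analysis prevents either function from being too small, on average, along a segment. Convexity of entropy along the transport then pays for the length of the segments.

### 3.3 Proof of Theorem 1

*Step 1: photon statistics.* We claim that

$$m_\lambda(\psi_t)\le e^{\lambda N}\quad\text{for all }\lambda>0.\tag{4}$$

Expand the solution of (1) in iterated Itô integrals. A term with $k$ integrators among the $dy_j$, $j\in J$, is an eigenvector of $\hat n$ with eigenvalue $k$. Hence $\varphi_s=(1+\lambda)^{\hat n/2}\psi_s$ solves (1) with these $dy_j$ multiplied by $\sqrt{1+\lambda}$ and with $G$ unchanged. Itô's formula gives

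$$\frac d{ds}\,\mathbb E|\varphi_s|^2=\lambda\,\mathbb E\Big\langle\varphi_s,\sum_{j\in J}\eta_jL_j^\dagger L_j\,\varphi_s\Big\rangle .$$

Grönwall's inequality proves (4). Letting $\lambda\to0$ also gives $\bar n(\psi_t)\le N$.

*Step 2: conditioning on $Z$.* By Naimark's theorem and the spectral theorem, $M(B)=V^\dagger\mathbf 1_BV$ for some probability measure $\nu$ and some isometry $V:\mathcal K\to L^2(\nu;\ell^2)$. Put $f_z(y)=(V\psi_t(y))(z)$.

The pair $(Y,Z)$ has density $|f_z(y)|^2$ with respect to $\gamma\otimes\nu$, and $Z$ has density $p(z)=\|f_z\|^2$. Since $V$ acts only on the Hermite coefficients,

$$\int p(z)\,m_\lambda(f_z)\,d\nu\le e^{\lambda N},\qquad\int p(z)\,\bar n(f_z)\,d\nu\le N.\tag{5}$$

*Step 3: part (a).* Let $f_z,p(z)$ belong to $\rho_+$, and let $g_z,q(z)$ belong to $\rho_-$. Set $w=\min(p,q)$ and $\delta=\int w\,d\nu=2p_{\rm err}(Z)$. We may assume $\delta>0$.

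For unit vectors $f,g$, the Cauchy–Schwarz inequality gives

$$\int\min(|f|^2,|g|^2)\,d\gamma\ge\tfrac12\Big(\int|f||g|\,d\gamma\Big)^2 .$$

Apply this and Theorem 2 to the normalized $f_z,g_z$, with $\theta=\varepsilon/2$ and $\lambda=\lambda_\theta$. We obtain

$$2p_{\rm err}(Y,Z)\ge\tfrac12\int\big(m_\lambda(f_z)\,m_\lambda(g_z)\big)^{-\theta}\,w(z)\,d\nu .$$

Under the probability measure $w\nu/\delta$, each of the two moments has mean at most $e^{\lambda N}/\delta$, by (5). The function $(a,b)\mapsto(ab)^{-\theta}$ is jointly convex and decreasing. Jensen's inequality therefore yields

$$2p_{\rm err}(Y,Z)\ge\tfrac12\,\delta\,(e^{\lambda N}/\delta)^{-\varepsilon}.$$

This is (a), because $\varepsilon\lambda=C_\varepsilon$.

*Step 4: parts (b) and (c).* By (5), $m_\lambda(f_z)$ is finite for almost every $z$ with $p(z)>0$. Such a function is nonzero almost everywhere (Lemma 7, Appendix B). This proves (b).

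For (c), the chain rule, (2) and (5) give

$$I(S;Y,Z)-I(S;Z)=I(S;Y|Z)\le\mathbb E\,D\big(\mathrm{Law}(Y|S,Z)\,\|\,\gamma\big)\le2N.\qquad\square$$

### 3.4 The form of the bound is necessary

*The exponential in $N$ is needed.* Following [4], take levels $k\to k-1\to\dots\to0$, with each unmonitored decay at rate $k/T$. Monitor $\sqrt\Gamma(I-2|0\rangle\langle0|)$ at unit efficiency, and start from $|k\rangle$ or $|0\rangle$.

As $k\to\infty$, the total decay time tends to $T$ in probability. Thus $\delta(2T)\to1$, with $N(2T)=2\Gamma T$. Meanwhile the sign of $y(T)$ identifies the state with limiting error at most $e^{-2\Gamma T}=e^{-N(2T)}$.

*The $\varepsilon$ is needed, even for $N=1$.* Take a control qubit and $k$ further qubits. During $[0,1]$, monitor $L_j=ik^{-1/2}|{\uparrow}\rangle\langle{\uparrow}|\otimes\sigma_x^{(j)}$, $j\le k$, at unit efficiency. Let $s_j=\sin^2(y_j(1)/\sqrt k)$, and let $b$ be its Wiener mean. Choose the initial states as follows:

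- $\rho_+$ is the state $|{\uparrow},0\dots0\rangle$.
- $\rho_-$ is $|{\downarrow},1\dots1\rangle$ with probability $b^k$, and $|{\downarrow},0\dots0\rangle$ otherwise.

Under $\rho_+$, qubit $j$ is flipped with conditional probability $s_j$. After time 1, monitor only the observable that equals $0$ on $|1\dots1\rangle$ and the control's $\sigma_z$ on the orthogonal complement. This is a QND measurement, and

$$2p_{\rm err}(Z)=b^k,\qquad 2p_{\rm err}(Y,Z)=\mathbb E\min\Big(\prod_js_j,\ b^k\Big)\le b^k\big(\mathbb E\sqrt{s_1/b}\big)^k .$$

Since $\mathbb E\sqrt{s_1/b}\to\sqrt{2/\pi}<1$, the ratio of the two errors tends to zero.

*Feedback must be excluded.* Record pure noise until time 1, flip a qubit if $y(1)>0$, and monitor $\sigma_z$ afterwards. The averaged states of $|{\uparrow}\rangle$ and $|{\downarrow}\rangle$ coincide after the flip, yet recovery is perfect.

## 4. Information Content of the Measurement Record – Time-Independent Models

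In this section $d=\dim\mathcal H$ is finite, and $H,L_j$ are constant. Put

$$\Gamma=\Big\|\sum_j\eta_jL_j^\dagger L_j\Big\|,\qquad\bar\rho=\lim_{T\to\infty}\frac1T\int_0^T\mathcal E_t\rho\,dt .$$

### 4.1 Invariant sectors

A subspace is *invariant* if $G$ and all $L_j$ preserve it. Subspaces $V_\pm$ are *separated* if some event of the record has probability one for all states supported in $V_+$, and probability zero for all states supported in $V_-$. Separated subspaces are necessarily orthogonal.

**Theorem 3.** *For a time-independent diffusive SME in finite dimension, the following hold.*

*(a) The laws $P_\rho$ and $P_{\bar\rho}$ have the same null sets, for every state $\rho$.*

*(b) The states $\rho_\pm$ are perfectly recoverable if and only if their supports lie in separated invariant subspaces $V_\pm$.*

*(c) Some pair of states is perfectly recoverable if and only if two stationary states have different record laws.*

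The proof is in Appendix B. Part (b) establishes Conjecture A for diffusive measurements.

Part (a) gives more than Conjecture B. If the stationary state is unique, all record laws are equivalent. The posterior probability of every candidate initial state then stays positive almost surely, even given the entire record.

### 4.2 The floor in terms of the relaxation time

Suppose that $0$ is a simple eigenvalue of $\mathcal L$, and that the largest real part of the other eigenvalues is $-1/\xi<0$. This $\xi$ is the continuous-time version of the correlation length in [1].

**Theorem 4.** *Under these assumptions, every pair of initial states satisfies*

$$p_\infty\ge c_d\,(1+\Gamma\xi)^{-d^4}.$$

*For a qubit and every $\varepsilon>0$,*

$$p_\infty\ge c_\varepsilon\,(1+\Gamma\xi)^{-1-\varepsilon}.\tag{6}$$

*The positive constants depend only on their subscripts.*

Appendix C derives both bounds from (3). We have not optimized the exponent $d^4$. Some dependence on $d$ is unavoidable, since the cascade of Section 3.4 has $\xi\le2T/k$.

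The power $1$ in (6) is optimal. Monitor $\sqrt\Gamma\sigma_z$ at unit efficiency, and add unmonitored decay at rate $1/\xi\le\Gamma$. The sign of $y(t)$ has error at most $t/\xi+e^{-2\Gamma t}$. At the best $t$, this is $O(\ln(\Gamma\xi)/\Gamma\xi)$ for large $\Gamma\xi$. This is the model solved in [3], and (6) shows that no other time-independent diffusive qubit model achieves a better power.

For Model II with $0<\omega\tau\le1$, we have $\Gamma\xi\le2\eta/(\omega\tau)^2$. Hence

$$\ln2-I_\infty\ge c'_\varepsilon\,(\omega\tau)^{2+2\varepsilon}.$$

The low-efficiency formula of [1], extrapolated to fixed $\eta>0$, gives a deficit that is exponentially small in $(\omega\tau)^{-2}$. That extrapolation therefore underestimates the deficit as $\omega\tau\to0$.

## 5. Initial state recovery from sequential measurements

We now repeat a measurement with finitely many Kraus matrices $K_a$, satisfying $\sum_aK_a^\dagger K_a=I$, and record every outcome.

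### 5.1 A record that acts as a key

Fix $x>0$ and $0<p<1$. The weak measurement of $\sigma_z$ used in [1] is $W_y=e^{yx\sigma_z/2}/\sqrt{2\cosh x}$, with $y=\pm1$. Follow it by a recorded random flip:

$$K_{y,0}=\sqrt{1-p}\;W_y,\qquad K_{y,1}=\sqrt p\;\sigma_xW_y .$$

These invertible matrices generate the full matrix algebra. The averaged channel multiplies the three Bloch components by $\operatorname{sech}x$, $(1-2p)\operatorname{sech}x$ and $1-2p$. Its relaxation time is therefore finite.

Nevertheless, undoing the recorded flips turns the outcomes $y$ into independent variables of mean $\pm\tanh x$, with the sign set by the initial spin. Recovery is perfect. Thus both conjectures fail for general Kraus families, even at arbitrarily small $x$ and $p$. The mechanism resembles Kaijser's counterexample to filter stability [15].

### 5.2 The corrected criterion

In that example the Kraus matrices permute two sectors. For invertible Kraus matrices, finite permutations of this kind are the only new possibility. Write $K_w$ for the product associated with a finite string $w$ of outcomes.

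**Theorem 5.** *Suppose that all $K_a$ are invertible. Then $\rho_\pm$ are perfectly recoverable if and only if their supports lie in separated subspaces $V_\pm$ for which both families $\{K_wV_\pm\}_w$ are finite.*

*Proof.* Separation implies perfect recovery. For the converse, write the POVM of the infinite record as $F(z)\nu(dz)$, with matrices $F(z)\ge0$.

Restricted to records beginning with $w$, the two laws have densities $\mathrm{Tr}[F(z)K_w\rho_\pm K_w^\dagger]$. They are mutually singular. So, for almost every $z$, every $K_w$ lies in the union of the two linear spaces

$$\{A:F(z)A\rho_+=0\},\qquad\{A:F(z)A\rho_-=0\}.$$

The same holds for the Zariski closure $\mathsf G$ of the $K_w$ in $GL_d(\mathbb C)$. A Zariski closed submonoid of $GL_d(\mathbb C)$ is a group, and its identity component $\mathsf G^0$ is an irreducible variety and a subgroup of finite index [16, Section 7]. By irreducibility, $\mathsf G^0$ lies entirely in one of the two linear spaces.

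Let $V_\pm$ be the span of $\mathsf G^0\operatorname{supp}\rho_\pm$. Almost every $F(z)$ annihilates $V_+$ or $V_-$, so the event $\{z:F(z)V_-=0\}$ separates them. Finally, $K_wV_\pm$ depends only on the coset $K_w\mathsf G^0$. $\square$

This settles the discrete models of [1] at unit efficiency and every strength $0<x<\infty$. Perfect recovery would require a finite set of lines permuted by the Kraus matrices.

- In Model I, each such line would be an eigenline of both $\sigma_x$ and $\sigma_z$. Recovery is therefore never perfect.
- In Model II, $K_y=W_ye^{-i\phi\sigma_x/2}$ and $K_+K_-^{-1}=e^{x\sigma_z}$. The lines must be eigenlines of $\sigma_z$, and the rotation must permute them. Recovery is therefore imperfect unless $\phi\in\pi\mathbb Z$.

## 6. Conclusion

For diffusive monitoring with bounded operators and no feedback, overlap created by the Lindblad equation cannot be fully removed by processing the record. Inequality (3) makes this quantitative in every dimension. In time-independent finite-dimensional models, perfect recovery identifies only invariant sectors. Discrete outcomes or feedback can escape these conclusions.

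Our constants are too large for numerical error budgets, and their best values remain open. It also remains open whether (6) can be strengthened to $c\ln(\Gamma\xi)/(\Gamma\xi)$ for large $\Gamma\xi$.

## Appendix A. Proof of the Overlap Inequality

Write $\mathrm{Av}_s$ for the average over $s\in[0,1]$ with the arcsine density $1/(\pi\sqrt{s(1-s)})$. This density is symmetric under $s\mapsto1-s$, and

$$\mathrm{Av}_s\,s=\tfrac12,\qquad\mathrm{Av}_s\,s(1-s)=\tfrac18,\qquad\mathrm{Av}_s\ln|s-a|=-\ln4\quad(0\le a\le1).$$

Set $R=4^{1/\theta}$, so that $\lambda_\theta=16\theta R^2$.

### A.1 One complex variable

**Lemma 6.** *If a polynomial $\varphi$ satisfies $\varphi(0)=1$ and $|\varphi|\le e^A$ on $|\zeta|\le R$, then $\mathrm{Av}_s\ln|\varphi(s)|\ge-\theta A$.*

*Proof.* The Poisson–Jensen formula gives

$$A-\ln|\varphi|=u+\sum_ak_a,\qquad k_a(\zeta)=\ln\frac{|R^2-\bar a\zeta|}{R|\zeta-a|}.$$

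Here $u\ge0$ is harmonic in the disc, and $a$ runs over the zeros inside it, with multiplicity. The left side equals $A$ at $0$. It therefore suffices to show that the average of each summand is at most $1+\theta$ times its value at $0$.

Harnack's inequality gives $u(s)\le\big(1+\frac{2s}{R-1}\big)u(0)$. The average of the factor is $1+\frac1{R-1}\le1+\frac1{\ln R}\le1+\theta$.

The function $U(a)=\mathrm{Av}_s\,k_a(s)$ is continuous on the closed disc, harmonic off $[0,1]$, and zero on $|a|=R$. On $[0,1]$ it satisfies

$$U(a)\le\ln(4R)=(1+\theta)\ln R\le(1+\theta)\ln(R/|a|).$$

By the maximum principle, $U(a)\le(1+\theta)\ln(R/|a|)=(1+\theta)k_a(0)$ throughout the disc. $\square$

### A.2 Growth in complex directions

Truncating the Hermite expansions and renormalizing approximates both sides of Theorem 2. We may thus assume that $f,g$ are $\mathcal K$-valued polynomials on $\mathbb R^n$. Define

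$$F(x)^2=\sum_\alpha\frac{\lambda^{|\alpha|}}{\alpha!}\,|\partial^\alpha f(x)|^2 .$$

Taylor's formula and the Cauchy–Schwarz inequality give

$$|f(x+v)|\le F(x)\,e^{|v|^2/2\lambda}\qquad(v\in\mathbb C^n).\tag{7}$$

Since $\partial^\alpha h_\beta=\sqrt{\beta!/(\beta-\alpha)!}\;h_{\beta-\alpha}$ for $\alpha\le\beta$, and vanishes otherwise,

$$\int F^2d\gamma=\sum_\beta|c_\beta|^2\sum_{\alpha\le\beta}\binom\beta\alpha\lambda^{|\alpha|}=m_\lambda(f).\tag{8}$$

### A.3 Transport

Let $(X_0,X_1)$ be the coupling of $|f|^2\gamma$ and $|g|^2\gamma$ that minimizes $\mathbb E|v|^2$, where $v=X_1-X_0$. Put $X_s=X_0+sv$ and $D_s=D(\mathrm{Law}(X_s)\|\gamma)$. The endpoint measures have finite second moments, and their relative entropies

$$D_0=2\,\mathbb E\ln|f(X_0)|,\qquad D_1=2\,\mathbb E\ln|g(X_1)|$$

are finite. Displacement convexity of entropy relative to the standard Gaussian [11] states that

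$$D_s\le(1-s)D_0+sD_1-\tfrac12s(1-s)\,\mathbb E|v|^2 .$$

Averaging over $s$ gives

$$\mathrm{Av}_sD_s\le\tfrac12(D_0+D_1)-\tfrac1{16}\mathbb E|v|^2.\tag{9}$$

Almost surely $f(X_0)\ne0$. Apply Lemma 6 to the scalar polynomial

$$\varphi(\zeta)=\frac{\langle f(X_0),f(X_0+\zeta v)\rangle}{|f(X_0)|^2}.$$

By (7), we may take $A=\ln\big(F(X_0)/|f(X_0)|\big)+R^2|v|^2/2\lambda$. Since $|f(X_s)|\ge|f(X_0)|\,|\varphi(s)|$, the lemma gives

$$\mathrm{Av}_s\ln|f(X_s)|\ge\ln|f(X_0)|-\theta A .$$

By Jensen's inequality and (8), the first term of $A$ has expectation at most $\frac12\ln m_\lambda(f)$. Therefore

$$\mathrm{Av}_s\,\mathbb E\ln|f(X_s)|\ge\tfrac12D_0-\tfrac\theta2\ln m_\lambda(f)-\frac{\theta R^2}{2\lambda}\mathbb E|v|^2.\tag{10}$$

The two averages may be exchanged because $\ln|f(X_s)|$ is bounded above by the integrable function $C\ln(2+|X_0|+|X_1|)$. Starting from $X_1$ gives the same estimate for $g$, with $D_1$ in place of $D_0$.

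For each $s$, the Gibbs variational inequality gives

$$\ln\int|f||g|\,d\gamma\ge\mathbb E\ln|f(X_s)|+\mathbb E\ln|g(X_s)|-D_s .$$

Average over $s$ and insert (9) and (10). The endpoint entropies cancel, leaving

$$2\ln\int|f||g|\,d\gamma\ge-\theta\ln\big(m_\lambda(f)m_\lambda(g)\big)-\frac18\Big(\frac{\lambda_\theta}\lambda-1\Big)\mathbb E|v|^2 .$$

This proves Theorem 2 for $\lambda\ge\lambda_\theta$, which is the only case used in Theorem 1.

For smaller $\lambda$, use Talagrand's inequality $W_2(\mu,\gamma)^2\le2D(\mu\|\gamma)$ for the quadratic transport distance [17]. Together with (2) and the triangle inequality, it gives

$$\mathbb E|v|^2\le8\big(\bar n(f)+\bar n(g)\big)\le\frac{8\ln\big(m_\lambda(f)m_\lambda(g)\big)}{\ln(1+\lambda)} .$$

This completes the proof. $\square$

## Appendix B. Null Sets and Invariant Sectors

### B.1 Amplitudes do not vanish

The following is a zero–one argument of a type familiar for analytic Wiener functionals.

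**Lemma 7.** *If $f\ne0$ and $m_\lambda(f)<\infty$ for some $\lambda>0$, then $f\ne0$ almost everywhere.*

*Proof.* Split the Gaussian coordinates as $(x,x')$ with $x\in\mathbb R^n$, and write $f=\sum_\alpha c_\alpha(x')h_\alpha(x)$. For almost every $x'$, the sum $\sum_\alpha(1+\lambda)^{|\alpha|}|c_\alpha(x')|^2$ is finite.

By Mehler's formula, $\sum_\alpha(1+\lambda)^{-|\alpha|}|h_\alpha(x)|^2$ converges locally uniformly on $\mathbb C^n$. By Cauchy–Schwarz, $f(\cdot,x')$ has an entire version. It therefore vanishes either identically or on a null subset of $\mathbb R^n$.

So, for every $n$, the event $\{f=0\}$ agrees up to a null set with an event depending only on $x'$. By Kolmogorov's zero–one law its probability is $0$ or $1$, and $1$ is excluded. $\square$

### B.2 The record has no persistent oscillation

Now work in the setting of Section 4. Extend $\rho\mapsto P_\rho$ linearly to all matrices. Its range $\mathcal P$ is a finite-dimensional space of complex measures, which we equip with the total variation norm.

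Let $\vartheta_t$ map a record to its increments after time $t$, and let $\Theta_t$ be the induced map on measures. Let $U_t$ be the propagator of (1). For a bounded function $g$ of the record up to time $t$, the Markov property reads

$$\Theta_t(gP_X)=P_{X'},\qquad X'=\mathbb E[g\,U_tXU_t^\dagger].\tag{11}$$

For $g=1$, we have $X'=\mathcal E_tX$.

**Lemma 8.** *For every state $\rho$, we have $\|P_{\mathcal E_t\rho}-P_{\bar\rho}\|\to0$.*

*Proof.* The semigroup $\mathcal E_t$ is bounded. Its generator therefore has no eigenvalue with positive real part, and no nontrivial Jordan block on the imaginary axis. It suffices to prove $P_X=0$ whenever $\mathcal LX=i\omega X$ with $\omega$ real and nonzero.

Suppose that $\mu=P_X\ne0$, and write $\mu=u|\mu|$ with $|u|=1$ everywhere. Integrate $\bar u$ against $\Theta_t\mu=e^{i\omega t}\mu$:

$$\int(\bar u\circ\vartheta_t)\,u\,d|\mu|=e^{i\omega t}\|\mu\|.$$

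Equality in the triangle inequality forces $u=e^{i\omega t}u\circ\vartheta_t$, $|\mu|$-almost everywhere. Consequently

$$\Theta_t(u^k\mu)=e^{i(k+1)\omega t}\,u^k\mu\qquad(k\ge0).$$

Approximate $u^k$ in $L^1(|\mu|)$ by bounded functions of the record up to time $t$, and let $t\to\infty$. By (11) and the last display, $u^k\mu$ is at distance zero from $\mathcal P$, so it belongs to $\mathcal P$. These nonzero measures have distinct frequencies and are therefore linearly independent. This contradicts $\dim\mathcal P<\infty$. $\square$

### B.3 Proof of Theorem 3

*(a)* Split the record at time $t$ as $(Y,Z)$. For an event $A$, let

$$A_t=\{z:\gamma\{y:(y,z)\in A\}>0\}.$$

By Theorem 1(b), every state $\rho'$ satisfies $P_{\rho'}(A)\le P_{\mathcal E_t\rho'}(A_t)$, and the right side vanishes whenever the left side does.

Apply this to $\rho$ and to the stationary state $\bar\rho$. If one of $P_\rho(A)$ and $P_{\bar\rho}(A)$ is zero, the other is at most $\|P_{\mathcal E_t\rho}-P_{\bar\rho}\|$. Lemma 8 finishes the argument.

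*(b)* Separation implies perfect recovery. Conversely, suppose that an event has probability one for $\rho_+$ and zero for $\rho_-$. Put

$$\hat\rho_\pm=\int_0^\infty e^{-s}\mathcal E_s\rho_\pm\,ds,\qquad V_\pm=\operatorname{supp}\hat\rho_\pm .$$

By continuity at $s=0$, $V_\pm$ contains the support of $\rho_\pm$. The states $\hat\rho_\pm$ and $\rho_\pm$ have the same time average, so their record laws are equivalent by (a). Every state supported in $V_\pm$ is bounded by a multiple of $\hat\rho_\pm$. The same event therefore separates $V_+$ from $V_-$.

It remains to prove invariance. Since $\mathcal E_s\hat\rho_\pm\le e^s\hat\rho_\pm$, we have $\langle w|\mathcal E_s(|v\rangle\langle v|)|w\rangle=0$ for $v\in V_\pm$ and $w\perp V_\pm$. All terms of its Dyson expansion are nonnegative, so each vanishes. The first two give

$$\langle w,e^{sG}v\rangle=0,\qquad\langle w,e^{(s-r)G}L_je^{rG}v\rangle=0\qquad(0\le r\le s).$$

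Hence $G$ and every $L_j$ preserve $V_\pm$.

*(c)* If all stationary states have the same record law, then all record laws are equivalent by (a), and recovery is never perfect.

The converse is the continuous-time form of sector selection [6], and we include a short proof. Let $\pi,\pi'$ be stationary with $\mu=P_\pi-P_{\pi'}\ne0$. Let $\mu=\mu_+-\mu_-$ be its Jordan decomposition. Minimality of this decomposition gives $\Theta_t\mu_\pm\ge\mu_\pm$. The masses agree, so equality holds.

Write $\mu_+=gP_\pi$ with $0\le g\le1$, and approximate $g$ by its conditional expectations given the record up to time $t$. By (11), $\mu_+$ is a limit of measures $P_{X_t}$ with $0\le X_t\le\pi$. By compactness, $\mu_+=P_{X_+}$ for some $X_+\ge0$. Likewise $\mu_-=P_{X_-}$ for some $X_-\ge0$. Both matrices are nonzero, and after normalization they are perfectly recoverable states. $\square$

## Appendix C. Mean Dynamics and Proof of Theorem 4

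If $\Gamma=0$, then $p_\infty=1/2$. Assume from now on that $\Gamma>0$. We use the inequality $1-e^{-1/x}\ge1/(1+x)$ for $x>0$.

### C.1 General dimension

The argument is in the spirit of Turán's power sum method. Let $h=1/\Gamma$ and $n=d^4-1$. The map $T=\mathcal E_h\otimes\mathcal E_h$ has the simple eigenvalue $1$. Its other eigenvalues $z_1,\dots,z_n$ have modulus at most $e^{-h/\xi}$.

Put $q(z)=\prod_i(z-z_i)=\sum_kq_kz^k$, and let $\pi$ be the stationary state. The Cayley–Hamilton theorem gives $q(T)(\rho_+\otimes\rho_-)=q(1)\,\pi\otimes\pi$. Tracing against the swap operator,

$$\sum_{k=0}^nq_k\,\mathrm{Tr}[(\mathcal E_{kh}\rho_+)(\mathcal E_{kh}\rho_-)]=q(1)\,\mathrm{Tr}\,\pi^2 .$$

Here $\sum_k|q_k|\le2^n$, $|q(1)|\ge(1+\Gamma\xi)^{-n}$ and $\mathrm{Tr}\,\pi^2\ge1/d$.

The Fuchs–van de Graaf inequality implies $\mathrm{Tr}\,\rho\rho'\le2-\|\rho-\rho'\|_1$ for any two states. Since $\delta(t)$ is nondecreasing, we get

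$$\delta(nh)\ge\frac{(1+\Gamma\xi)^{-n}}{2^{n+1}d}.$$

Apply (3) with $N=n$ and $\varepsilon=1/n$.

### C.2 A qubit

Replacing each $L_j$ by its traceless part modifies $H$ and shifts the record by a known drift. It at most doubles $\Gamma$. We may therefore assume $L_j=\ell_j\cdot\vec\sigma$ with $\ell_j\in\mathbb C^3$.

Set $Q=\mathrm{Re}\sum_j\ell_j\ell_j^\dagger\ge0$ and $g=\mathrm{Tr}\,Q\ge\Gamma/2$. The difference of two Bloch vectors obeys

$$\dot v=Av,\qquad A=\Omega-\Delta,\qquad\Omega^T=-\Omega,\qquad\Delta=2(gI-Q).$$

The eigenvalues of $\Delta$ satisfy $0\le\Delta_1\le\Delta_2\le\Delta_3\le2g$ and $\Delta_1+\Delta_2\ge2g$. Choose units with $g=1$. Then $\Delta_2\ge1$ and $\xi\ge1/2$. We claim that

$$\|e^A\|^2\le1-\frac1{216\,\xi}.\tag{12}$$

Let $v(s)=e^{sA}v(0)$, with $|v(0)|=1$ and $|v(1)|^2=1-\beta$. We need $\beta\ge1/(216\xi)$, so we may assume $\beta\le1/108$.

Let $v_\perp$ be the component of $v$ orthogonal to the first eigenvector of $\Delta$. From $\frac d{ds}|v|^2\le-2|v_\perp|^2$ we get $\int_0^1|v_\perp|^2ds\le\beta/2$. Hence some $s\le1/2$ satisfies

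$$|v_\perp(s)|^2+|v_\perp(s+\tfrac12)|^2\le\beta .$$

At both times the parallel component has square at least $1-2\beta$. Thus $|\langle v(s),v(s+\frac12)\rangle|\ge1-3\beta$.

In an orthonormal basis beginning with $v(s)/|v(s)|$, and for a suitable sign,

$$\pm e^{A/2}=\begin{pmatrix}a&b^T\\c&B\end{pmatrix},\qquad a\ge1-3\beta .$$

This matrix is a contraction, so $|b|^2,|c|^2\le6\beta$. Its second exterior power has norm at most $e^{-(\Delta_1+\Delta_2)/2}\le e^{-1}$, and it contains the block $aB-cb^T$. Therefore

$$\|B\|\le\frac{e^{-1}+6\beta}{1-3\beta}\le\frac12 .$$

For real $z\ge3/4$, it follows that $|b^T(z-B)^{-1}c|\le24\beta$. The Schur complement $z-a-b^T(z-B)^{-1}c$ thus has a zero in $[a-24\beta,a+24\beta]$, an interval contained in $[3/4,\infty)$.

So $e^{A/2}$ has an eigenvalue of modulus at least $1-27\beta$. This gives

$$27\beta\ge1-e^{-1/(2\xi)}\ge\frac1{4\xi},$$

which proves (12).

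Restore the units and take $t=2/\Gamma\ge1/g$. The interval $[0,t]$ contains at least $g/\Gamma$ complete steps of length $1/g$. By (12), $\|e^{tA}\|\le e^{-1/(432\Gamma\xi)}$, and hence

$$\delta(t)\ge\frac1{1+432\,\Gamma\xi}.$$

Inequality (3), with $N(t)=2$, now proves (6). $\square$
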